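# A Short Convergence Proof for Perceptron Learning by Constrained Steepest Descent

Claude

*Autonomous unpublished manuscript*

Running Title: Convergence of Constrained Steepest Descent

**Abstract** — *A short proof is given of the convergence theorem of Perantonis and Virvilis for constrained steepest descent training of the single-layered perceptron. The theorem states that the algorithm stops after finitely many epochs on any finite training set, and that its final weights classify every pattern correctly if the set is linearly separable. As in the original theorem, each search direction is assumed to be computed exactly. The argument takes place in the space of search directions. Finiteness holds because an update that corrects no pattern replaces slack constraints of a strictly convex program by a violated one. Correctness holds because a separating weight vector is itself a feasible descent direction wherever errors remain. The geometry of the polytopes in weight space is not used, and the original general position assumption is not needed.*

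**Keywords** — Perceptron, finite convergence, feasible directions, linear separability, degeneracy.

## 1 INTRODUCTION

The perceptron rule separates two linearly separable classes after finitely many corrections (Rosenblatt, 1962; Novikoff, 1962), and simple proofs of this fact and its extensions continue to appear (Bauschke & Tung, 2026). On inseparable data, however, the rule never stops. Algorithms that stop in both cases are therefore of interest, since they also decide whether the data are separable.

One such algorithm is due to Perantonis and Virvilis (2000). It lowers the perceptron cost function while keeping every pattern that has already been learned on the correct side. Where the earlier method of Bobrowski and Niemiro (1984) follows edges of polytopes in weight space, it follows the steepest feasible direction. Perantonis and Virvilis proved that it always stops and that it solves every separable problem.

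Their proof, the only one of this theorem known to us, assumes general position and rests on three lemmas. The first orders the angles between successive directions and the negative gradient. The second, which is the longest, determines where a segment drawn towards a solution leaves the current polytope. The third uses that point to locate the minimum of the cost function on the polytope.

In this paper the second and third lemmas are eliminated. A separating vector is used as a *direction*, instead of as a *point* to be reached, and as a direction it is feasible everywhere. The angle computation of the first lemma is replaced by one application of strict convexity. Lagrange multipliers, duality and Farkas' lemma are not required. The only outside fact used is that a nonempty closed convex set in Euclidean space contains a unique point nearest to a given one.

The ingredients have precedents. The plan of the finiteness proof, in which a monotone quantity prevents the active set from recurring, is that of Perantonis and Virvilis, as is the idea of combining two consecutive directions. Inside one polytope their algorithm moves like the gravitational method for linear programming (Chang & Murty, 1989), and we claim no novelty for the finiteness of such motion. Raising the optimal value of a strictly convex program by bringing in a violated constraint is the principle of dual active set methods (Goldfarb & Idnani, 1983; see also Schmelzer & Stoll, 2026). Taking the inner product of a separating vector with a sum of misclassified patterns is a step of the classical perceptron proof (Novikoff, 1962). Our contribution is to show that the last two observations suffice for the whole theorem.

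Section 2 fixes the notation and section 3 states the algorithm. The complete proof is in section 4. Section 5 compares it with the original one.

## 2 TERMINOLOGY AND BACKGROUND

### 2.1 Weight Space

Consider $M$ patterns $\mathbf{x}_p\in\mathbb{R}^N$ with targets $T_p\in\{0,1\}$, and put $\boldsymbol{d}_p=(2T_p-1)(\mathbf{x}_p,1)$. A weight vector $\boldsymbol{W}\in\mathbb{R}^{N+1}$, which includes the threshold, classifies pattern $p$ correctly if $\boldsymbol{W}^T\boldsymbol{d}_p>0$. The problem is *linearly separable* if some vector $\boldsymbol{S}$ satisfies

$$\boldsymbol{S}^T\boldsymbol{d}_p>0,\qquad p=1,\ldots,M. \tag{1}$$

The algorithm uses fixed offsets $\epsilon_p>0$. To each $\boldsymbol{W}$ we attach the sets

$$\mathcal{B}=\{p:\boldsymbol{W}^T\boldsymbol{d}_p<\epsilon_p\},\qquad \mathcal{A}=\{p:\boldsymbol{W}^T\boldsymbol{d}_p=\epsilon_p\}.$$

In the terminology of Perantonis and Virvilis, the patterns in $\mathcal{B}$ are Bit Wrong (BW), all others are Bit Right (BR), and those in $\mathcal{A}$ are *active*. Every BR pattern is classified correctly, because $\epsilon_p>0$.

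### 2.2 Degeneracies

In the original treatment the data are perturbed if necessary and the offsets are drawn at random, so as to put the hyperplanes $\boldsymbol{W}^T\boldsymbol{d}_p=\epsilon_p$ in general position. Here the patterns, the positive offsets and the initial weights are arbitrary. Patterns may be repeated, and any number of them may be active at once.

### 2.3 Cost Functions

For a given $\mathcal{B}$, the perceptron cost function is $-\boldsymbol{W}^T\boldsymbol{G}$, where

$$\boldsymbol{G}=\sum_{p\in\mathcal{B}}\boldsymbol{d}_p \tag{2}$$

is its negative gradient, written $\boldsymbol{\Delta W}$ in the original paper. A vector $\boldsymbol{V}$ is *feasible* if $\boldsymbol{V}^T\boldsymbol{d}_p\ge 0$ for all $p\in\mathcal{A}$. The *search direction* $\boldsymbol{P}$ is the feasible vector that minimizes the strictly convex function

$$F(\boldsymbol{V})=|\boldsymbol{G}-\boldsymbol{V}|^2=|\boldsymbol{G}|^2-2\boldsymbol{V}^T\boldsymbol{G}+|\boldsymbol{V}|^2. \tag{3}$$

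Up to a factor $1/2$, this is program (22) of Perantonis and Virvilis, which gives their steepest feasible direction. The feasible vectors form a closed convex cone, so $\boldsymbol{P}$ exists and is uniquely determined by $\mathcal{B}$ and $\mathcal{A}$.

## 3 TRAINING STRATEGY

Each epoch begins with the exact computation of $\boldsymbol{P}$ at the current $\boldsymbol{W}$. Say that pattern $p$ lies *ahead* if it is BW with $\boldsymbol{P}^T\boldsymbol{d}_p>0$, or BR with $\boldsymbol{P}^T\boldsymbol{d}_p<0$. No active pattern lies ahead, since $\boldsymbol{P}$ is feasible. Hence the ray $\boldsymbol{W}+n\boldsymbol{P}$ meets the hyperplane of a pattern ahead at

$$n_p=\frac{\epsilon_p-\boldsymbol{W}^T\boldsymbol{d}_p}{\boldsymbol{P}^T\boldsymbol{d}_p}>0.$$

Let $n_R$ be the least $n_p$ among BR patterns ahead, with $n_R=\infty$ if there are none. There are three cases.

1. **Fast Moving.** Some BW pattern ahead has $n_p<n_R$. Let $n_W$ be the greatest such $n_p$, and choose any $n$ with $n_W<n<n_R$.
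2. **Moving Near.** There is no such BW pattern, and $n_R<\infty$. Take $n=n_R$.
3. **Termination.** No pattern lies ahead, and the algorithm stops.

In the first two cases, the next epoch starts from $\boldsymbol{W}+n\boldsymbol{P}$.

Fast Moving comprises cases 1(a) and 2(a) of the original description, Moving Near is case 1(b), and Termination is case 2(b). Case 2(a), in which $n_R=\infty$, is described there as the last update, but in general training must continue after it. For example, let $\boldsymbol{d}_1=(1,1)$, $\boldsymbol{d}_2=(-3,-1)$ and $\boldsymbol{W}=\boldsymbol{0}$. Then $\boldsymbol{P}=(-2,0)$ corrects only the second pattern, although $\boldsymbol{S}=(-1,2)$ satisfies (1).

## 4 PROOF OF CONVERGENCE

For any finite training set, positive offsets and initial weights, we establish the two parts of the convergence theorem:

1. The algorithm of section 3 stops after finitely many epochs.
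2. If the problem is linearly separable, no BW pattern is left when it stops.

It follows that a problem is separable if and only if the algorithm stops with $\mathcal{B}$ empty.

### 4.1 Finiteness

As long as $\mathcal{B}$ is unchanged, all epochs minimize the same function $F$, and only the constraints vary. The following lemma shows that the minimum rises.

**Lemma 1:** If an update leaves $\mathcal{B}$ unchanged, the search directions $\boldsymbol{P}$ before it and $\boldsymbol{Q}$ after it satisfy $F(\boldsymbol{P})<F(\boldsymbol{Q})$.

**Proof:** Fast Moving corrects a BW pattern, so the update is Moving Near. The pattern $r$ attaining $n_R$ becomes active. Thus $\boldsymbol{P}^T\boldsymbol{d}_r<0\le\boldsymbol{Q}^T\boldsymbol{d}_r$, and $\boldsymbol{Q}\ne\boldsymbol{P}$.

For small $t\in(0,1)$, the vector $\boldsymbol{V}=(1-t)\boldsymbol{P}+t\boldsymbol{Q}$ is feasible before the update. Indeed, let $p$ be active before the update. If $\boldsymbol{P}^T\boldsymbol{d}_p>0$, then $\boldsymbol{V}^T\boldsymbol{d}_p>0$ for small $t$. If $\boldsymbol{P}^T\boldsymbol{d}_p=0$, then $p$ stays active, so $\boldsymbol{V}^T\boldsymbol{d}_p=t\,\boldsymbol{Q}^T\boldsymbol{d}_p\ge0$. The minimality of $\boldsymbol{P}$ and strict convexity now give

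$$F(\boldsymbol{P})\le F(\boldsymbol{V})<(1-t)F(\boldsymbol{P})+tF(\boldsymbol{Q}), \tag{4}$$

whence $F(\boldsymbol{P})<F(\boldsymbol{Q})$. ∎

**Theorem 1:** The algorithm of section 3 stops after finitely many epochs.

**Proof:** Every update has $0<n\le n_R$, so BR patterns stay BR and $\mathcal{B}$ can only shrink. In an infinite run $\mathcal{B}$ would eventually be constant. By Lemma 1, $F(\boldsymbol{P})$ would then take infinitely many values. But for fixed $\mathcal{B}$ this value is determined by $\mathcal{A}$, for which there are at most $2^M$ possibilities. ∎

### 4.2 Linearly Separable Problems

A separating vector satisfies every constraint that can ever be imposed on a search direction. It can therefore be compared directly with the final one.

**Theorem 2:** If the problem is linearly separable, then $\mathcal{B}$ is empty when the algorithm of section 3 stops. In particular, all patterns are classified correctly.

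**Proof:** At termination no BW pattern lies ahead. Hence $\boldsymbol{P}^T\boldsymbol{G}\le0$ by (2), and $F(\boldsymbol{P})\ge|\boldsymbol{G}|^2$ by (3). Let $\boldsymbol{S}$ satisfy (1), so that $t\boldsymbol{S}$ is feasible for every $t>0$. If $\mathcal{B}$ were nonempty, (1) and (2) would give $\boldsymbol{S}^T\boldsymbol{G}>0$. For small $t>0$ we would then have

$$F(t\boldsymbol{S})=|\boldsymbol{G}|^2-2t\,\boldsymbol{S}^T\boldsymbol{G}+t^2|\boldsymbol{S}|^2<|\boldsymbol{G}|^2\le F(\boldsymbol{P}), \tag{5}$$

contradicting the minimality of $\boldsymbol{P}$. ∎

## 5 CONCLUSIONS

Each part of the convergence theorem follows from comparing the search direction with one other feasible vector: $(1-t)\boldsymbol{P}+t\boldsymbol{Q}$ for finiteness, and $t\boldsymbol{S}$ for correctness. Relative to the proof of Perantonis and Virvilis (2000):

- their Lemmas 2 and 3, with equations (9)–(21) and the subsequent argument about escaping from a polytope, are replaced by inequality (5);
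- their comparison of angles is replaced by inequality (4), which concerns the function that the algorithm already minimizes and also covers a zero direction, where the angle is undefined;
- the assumptions of general position and of an interior starting point are removed.

Like the original theorem, the result counts epochs and applies to any exact method of minimizing (3) over the feasible cone. It does not address two further questions raised by Perantonis and Virvilis: whether their Double Search routine for this minimization is always finite, and whether the training time is polynomial.
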